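# Clustering any number of strata-means by unadjusted pairwise *t*-tests: asymptotic error control under 2 + δ moments

Claude

*Autonomous unpublished manuscript*

**Abstract**

Strata can be clustered without contradiction by joining every pair that a paired $t$-test fails to separate and taking connected components. This rule is studied for $n$ independent, identically distributed rows of $m$ strata, with unknown distributions, arbitrary dependence between strata and no restriction on $m$. Suppose that the standardized pairwise differences have a bounded moment of some order $q>2$. For a fixed critical value $\lambda>\sqrt2$, the worst-case probability of splitting a given group of equal means converges, as $n\to\infty$, to the Gaussian worst case. The latter is at most an explicit multiple of the level of one test. For fixed $\lambda>1$, verifying the top $r$ strata, with $r$ prespecified, has exactly the asymptotic level of one test. Both worst-case errors tend to one if $\lambda<1$, or at any fixed critical value if Owen's empirical likelihood test is used instead. The main tool is a finite-sample inequality, valid for every distribution, that reduces the problem to a bounded number of strata.

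**Keywords** Clustering · Empirical likelihood · Familywise error rate · Rank verification · Self-normalized sums

## 1 Introduction

Nong and Ng (2021) study how to classify a vast number of strata by their means when the distributions are unknown. They require conclusions that cannot contradict each other, and they seek to control the familywise error rate (FWER). Their regularized empirical likelihood method is analyzed for independent strata and finitely many clusters, and its FWER is calibrated by resampling the pooled data. They leave open the effect of dependence between strata and the connection with multiple comparisons in high dimensions. The present paper addresses both questions through a simpler clustering rule.

Grouping means at the significant gaps between them goes back to Tukey (1949); see also Scott and Knott (1974) and Caliński and Corsten (1985). Error control for the number of clusters is studied by Vogt and Schmid (2017) and Wu et al. (2025).

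The closest earlier results concern rank verification. Gutmann and Maymin (1987) show that, in certain location families, an unadjusted test of the winner against the runner-up is valid. Hung and Fithian (2019) treat a class of exponential families, and Goldwasser et al. (2025) treat unequal Gaussian variances. Sood (2025) covers any prespecified rank and any known Gaussian covariance. Shi and Barber (2026) use gaps to adapt to the effective multiplicity of Gaussian data. For bounded observations, *Inferring the winner among dependent binomials* (2026) gives thresholds based on empirical variances or Rademacher complexity.

The usual routes from a Gaussian theorem to a nonparametric one restrict the number $m$ of strata. High-dimensional central limit theorems (Chernozhukov et al. 2017) need $\log m$ to be at most a small power of the sample size $n$. With only $q$ moments, they can fail once $m$ grows like a power of $n$ above $q/2-1$ (Kock and Preinerstorfer 2024). Normal calibration of many $t$-tests requires $\log m=o(n^{1/3})$ in general (Fan et al. 2007). Su (2027) shows that simultaneous intervals can match their Gaussian widths only if $\log m=o(n^{(q-2)/(2q-2)})$. Sample splitting avoids such restrictions by selecting and testing on separate observations (Kim and Ramdas 2025).

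It is shown here that, for conclusions which exclude one another, ordinary paired $t$-tests on the full sample need no restriction on $m$. Assume independent, identically distributed rows and a bounded standardized moment of order $q>2$ for the pairwise differences. As $n\to\infty$, uniformly in $m$ and in the dependence between strata, the following hold.

1. For a fixed critical value $\lambda>\sqrt2$, the worst-case probability of splitting a true cluster is the Gaussian one. With a bounded number of clusters, the FWER is controlled by a critical value that does not depend on $m$.
2. For fixed $\lambda>1$, rank verification at a prespecified rank keeps its Gaussian level.
3. The constant 1 in the second statement cannot be lowered. With Owen's empirical likelihood test, both statements fail at every fixed level, even for polynomially many independent strata.

The third statement shows that the joint law of the $t$-statistics need not be close to Gaussian. The proofs instead use an inequality that has no moment assumptions (Theorem 1). Among any family of conflicting claims, almost all the probability of being accepted at a critical value above 1 belongs to a bounded number of them.

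Section 2 describes the method and Sect. 3 its computation. The theorems are stated in Sect. 4 and illustrated in Sect. 5. Section 6 concludes, and the proofs are in the Appendix.

## 2 Strata-mean clustering via pairwise *t*-statistics

### 2.1 Self-normalized comparisons

Let $X_l=(X_{l1},\dots,X_{lm})$, $l=1,\dots,n$, be independent rows with a common distribution $P$. Write $\mu_i=EX_{1i}$ when the means exist. For a measurable function $d$, put

$$
t_d=\frac{\sum_{l=1}^n d(X_l)}{\{\sum_{l=1}^n d(X_l)^2\}^{1/2}},\qquad \frac00=0 .
$$

Let $d_{ij}(x)=x_i-x_j$ and $t_{ij}=t_{d_{ij}}$. Student's paired statistic equals $t_{ij}\{(n-1)/(n-t_{ij}^2)\}^{1/2}$. The Euclidean version of the empirical likelihood ratio statistic (Owen 2001) equals $t_{ij}^2/(1-t_{ij}^2/n)$. All three give the same tests, up to a change of critical value that vanishes as $n\to\infty$.

Fix $\lambda>0$ and join strata $i$ and $j$ whenever $|t_{ij}|\le\lambda$. The estimated clusters are the connected components, ordered by their sample means. Denote this ordered partition by $\hat\Pi(\lambda)$.

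A *cut* is a nonempty proper subset $A$ of the strata. Its *depth* is $\min_{i\in A,\,j\notin A}t_{ij}$, and it is *accepted* if its depth exceeds $\lambda$. As checked in Sect. 3.1, the accepted cuts are exactly the boundaries of $\hat\Pi(\lambda)$.

### 2.2 Familywise error rate and conflicting claims

A cut $A$ is *false* if $\mu_i\le\mu_j$ for some $i\in A$ and $j\notin A$. The FWER is the probability of accepting a false cut, so it includes errors of direction. A cut *splits* a set $U$ if both it and its complement meet $U$. Rank verification at rank $r$ considers only cuts with $|A|=r$.

More generally, call a nonempty finite set $\Gamma$ of measurable functions a *claim*. It asserts that $Ed(X_1)>0$ for every $d\in\Gamma$, and its depth is

$$
T_\Gamma=\min_{d\in\Gamma}t_d .
$$

Two claims *conflict* if one contains a function $d$ and the other contains $-d$. A cut $A$ corresponds to the claim $\{d_{ij}:i\in A,\ j\notin A\}$, and distinct cuts of the same size conflict. So do distinct complete rankings, and distinct sign patterns of a mean vector.

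## 3 Algorithm

### 3.1 One-population *m*-strata case

Step 1: Sort the strata by decreasing sample mean.

Step 2: For each stratum $i$, find the last stratum $j$ in this order with $|t_{ij}|\le\lambda$.

Step 3: Merge the overlapping intervals $[i,j]$.

The cost is $O(nm^2)$. To justify the algorithm, note that the numerators of the $t_{ij}$ are additive, while the denominators satisfy the triangle inequality. If $i$ and $j$ are joined, every stratum between them is therefore joined to one of the two. Hence the components are intervals in the sorted order, and a cut is accepted exactly when it is a union of leading components.

Independent strata of equal sample size are covered by arranging their observations in rows, without reference to their values.

### 3.2 Two-population *m*-strata case

Suppose that there are $n$ rows from each of two independent populations. Apply the algorithm to the rows $X_l^{(2)}-X_l^{(1)}$. All results then concern the population effects $\mu_i^{(2)}-\mu_i^{(1)}$, with the assumptions imposed on these rows.

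## 4 Error control and consistency theory

The first two theorems hold for every $P$ and every $n\ge2$. No moments are assumed.

**Theorem 1** *Let $k\ge1$ be an integer and let $\lambda>\sqrt k$. There is a constant $C$, depending only on $k$ and $\lambda$, with the following property. For every finite family $\mathcal F$ of pairwise conflicting claims and every integer $K\ge16$, there is a nonrandom subfamily $\mathcal F_0$ of at most $K$ claims such that*

$$
\sum_{\Gamma\in\mathcal F\setminus\mathcal F_0}\Pr(T_\Gamma>\lambda)\le C\left\{\frac{(\log\log K)^2}{\log K}\right\}^{k}.
$$

Cuts of different sizes need not conflict, but a similar reduction holds for all sizes together.

**Theorem 2** *Let $k\ge2$ be an integer and let $\lambda>\sqrt k$. For every set $U$ of strata and every integer $K\ge32$, there is a nonrandom set $V\subset U$ with $|V|\le2K$ such that*

$$
\Pr(\text{some accepted cut splits }U\text{ but not }V)\le C\,\frac{(\log\log K)^{2k}}{(\log K)^{k-1}},
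$$

*where $C$ depends only on $k$ and $\lambda$.*

The sets $\mathcal F_0$ and $V$ depend on $P$ and $n$, and they are used only in the analysis. Their sizes are bounded, so the ordinary central limit theorem applies to them.

Let $Z$ be standard normal, with upper tail $\bar\Phi$, and write $\alpha(\lambda)=2\bar\Phi(\lambda)$ for the level of one test. Fix $q>2$ and $\kappa\ge E|Z|^q$. Let $\mathcal P$ be the class of distributions on $\mathbb R^m$, **over all $m\ge2$**, that satisfy the following condition.

(A) For all $i\ne j$, the variance $\sigma_{ij}^2$ of $d_{ij}(X_1)$ is positive and finite, and

$$
E|d_{ij}(X_1)-(\mu_i-\mu_j)|^q\le\kappa\,\sigma_{ij}^q .
$$

Define the Gaussian worst case by

$$
\Psi(\lambda)=\sup\ \Pr\left(\max_A\ \min_{i\in A,\,j\notin A}\frac{Y_i-Y_j}{\operatorname{sd}(Y_i-Y_j)}>\lambda\right).
$$

The supremum is over centered Gaussian vectors $Y$ of any dimension with nondegenerate pairwise differences. Lemma 3 in the Appendix gives

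$$
\alpha(\lambda)\le\Psi(\lambda)\le\left(1+\frac{1.6}{\lambda}+\frac4{\lambda^2}+\frac{5.1}{\lambda^3}\right)\alpha(\lambda). \tag{1}
$$

**Theorem 3** *Let $\lambda$ be fixed.*

(i) *If $\lambda>1$, then*

$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\ \max_{1\le r<m}\Pr(\text{a false cut of size }r\text{ is accepted})=\alpha(\lambda).
$$

(ii) *If $\lambda>\sqrt2$ and $U$ ranges over sets of strata with equal means, then*

$$
\lim_{n\to\infty}\ \sup_{P\in\mathcal P}\ \max_U\ \Pr(\text{an accepted cut splits }U)=\Psi(\lambda).
$$

(iii) *If $\lambda>\sqrt2$ and $c$ is fixed, then, uniformly over $P\in\mathcal P$ with at most $c$ distinct means,*

$$
\mathrm{FWER}\le c\,\Psi(\lambda)+(c-1)\,\alpha(\lambda)+o(1).
$$

For Gaussian data with known covariance, the bound in (i) is due to Sood (2025). Part (ii) does not restrict the number of clusters.

Let $\Pi^0$ be the true ordered partition. The next result shows that an arbitrarily slowly growing critical value removes all false cuts.

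**Corollary 1** *Let $P_n\in\mathcal P$ have a bounded number of distinct means, with $m=m_n$ arbitrary, and let $\lambda_n\to\infty$. Then $\mathrm{FWER}\to0$ and*

$$
\Pr\{\hat\Pi(\lambda_n)=\Pi^0\}=\Pr(t_{ij}>\lambda_n\text{ whenever }\mu_i>\mu_j)+o(1).
$$

*Suppose further that the centered, standardized differences are uniformly sub-Gaussian, that $\log m=o(n)$, and that $\lambda_n^2=o(\log m)$. Then this probability tends to one provided that, for some fixed $\eta>0$, all pairs with unequal means satisfy $\sqrt n\,|\mu_i-\mu_j|/\sigma_{ij}\ge(2+\eta)\sqrt{\log m}$.*

Both the size of $\lambda$ and the choice of statistic matter. Let $e_{ij}$ be the signed square root of Owen's statistic

$$
-2\log\sup\Big\{\prod_l np_l:\ p_l\ge0,\ \sum_l p_l=1,\ \sum_l p_l\,d_{ij}(X_l)=0\Big\},
$$

which is taken to be infinite when the constraints cannot be met.

**Theorem 4** *Let $m=\lceil n^\beta\rceil$ with $\beta>q/2-1$, and let $b>0$. For large $n$ there are $P_n\in\mathcal P$, with independent and identically distributed strata, such that for all fixed $\lambda<1$ and $\lambda'<\infty$,*

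$$
\liminf_{n\to\infty}\Pr\big(\text{for some }a,\ \ t_{aj}>\lambda\text{ and }e_{aj}>\lambda'\text{ for all }j\ne a\big)\ge1-e^{-b}.
$$

*Hence the limits in Theorem 3(i) and (ii) equal one when $0<\lambda<1$. They also equal one for every $\lambda>0$ when $t_{ij}$ is replaced by $e_{ij}$.*

## 5 Examples

**Example 1** Table 1 lists critical values for which (1) and Theorem 3(iii) give an asymptotic FWER below 0.05 under (A). They apply to any number of strata. For comparison, the Bonferroni value for all pairs among the 24,480 genes considered by Nong and Ng (2021) is about 6.4. For rank verification at one prespecified rank, the usual value 1.96 is asymptotically valid.

Table 1 Critical values for at most $c$ true clusters

| $c$ | 1 | 2 | 10 | 100 |
|---|---|---|---|---|
| $\lambda$ | 2.4 | 2.7 | 3.2 | 3.8 |
| Asymptotic FWER at most | 0.045 | 0.041 | 0.041 | 0.041 |

**Example 2** Suppose that each pairwise difference within $U$ is symmetric about zero, as for multivariate Cauchy errors with a common location. Conditioning on the absolute differences gives $\Pr(t_{ij}>\lambda)\le e^{-\lambda^2/2}$. Apply Theorem 2 with $k=3$ and critical value 2. For all $\lambda\ge2$, $K\ge32$, $n\ge2$ and $m$,

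$$
\Pr(\text{an accepted cut splits }U)\le4K^2e^{-\lambda^2/2}+C\,\frac{(\log\log K)^6}{(\log K)^2},
$$

where $C$ is absolute. With $K=\lceil e^{\lambda^2/8}\rceil$, the bound tends to zero as $\lambda\to\infty$. No moments are needed.

## 6 Conclusion

Under (A), with identically distributed independent rows and a bounded number of clusters, clustering by paired $t$-tests asymptotically needs no correction for the number of strata. This holds in dimensions where Gaussian approximation fails. It depends on the bounded effect of one large observation on a self-normalized sum. Owen's empirical likelihood lacks that property, and pairwise clustering based on it breaks down.

Three questions remain. Theorem 3(ii) is not settled for $1\le\lambda\le\sqrt2$. The remainders in Theorems 1 and 2 decay slowly and have unspecified constants, so Table 1 is not a finite-sample calibration. Finally, the sharp critical value for a growing number of clusters is not determined here.

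## A Proofs of main theorems

### A.1 Notation

Extend the rows to an infinite independent sequence and put $y_s=(X_1,\dots,X_s)$. For any finite list $y$ of rows, let $t_d(y)$ and $T_\Gamma(y)$ be the statistics computed from $y$. Write $y\setminus l$ for $y$ without its $l$-th row, and set

$$
\mathcal Lf(y)=\sum_l\{f(y\setminus l)-f(y)\}.
$$

Given $\lambda>\sqrt k$, put $\lambda_\nu=\lambda-\nu(\lambda-\sqrt k)/k$ for $\nu=0,\dots,k$. Let $G_\nu(\Gamma)$ be the set of lists $y$ such that, for each $d\in\Gamma$, one can delete at most $\nu$ rows from $y$ and obtain $t_d>\lambda_\nu$. The deleted rows may depend on $d$. These sets increase with $\nu$ and are invariant under permutations of the rows. Write $G(\Gamma)=G_k(\Gamma)$.

The letter $C$ denotes constants depending only on $k$ and $\lambda$.

The idea of the proof is to enlarge the sample slightly. Lemma 1 shows that acceptance of $\Gamma$ mostly leads to an enlarged sample in $G(\Gamma)$. Lemma 2 shows that enlarging the sample spreads a rare event over a much larger set. The sets $G(\Gamma)$ are disjoint, so rare claims can carry little probability in total.

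### A.2 Proof of Theorem 1 and Theorem 2

**Proof of Theorem 1** The events $\{T_\Gamma>\lambda\}$ are disjoint, so the sum is at most one. By enlarging $C$, it suffices to treat $K$ larger than a constant depending on $k$.

Let $C_0\ge1$ be the constant in Lemma 2, and put

$$
L=\log K,\qquad \varepsilon_0=5C_0(2k+1)^2\frac{(\log L)^2}{L},\qquad N=n+\lceil\varepsilon_0n\rceil .
$$

Take $K$ so large that $L\ge3$ and $\varepsilon_0\le1$. Define

$$
w_\Gamma=\Pr\{T_\Gamma(y_{n-1})>0\}+\Pr\{y_N\in G(\Gamma)\}+\frac1{N-n}\sum_{s=n+1}^N\Pr\{y_s\in G(\Gamma)\}.
$$

Each of these events is disjoint across $\Gamma$, by the definition of conflict and Lemma 1(a). Thus $\sum_\Gamma w_\Gamma\le3$, and $\mathcal F_0=\{\Gamma:w_\Gamma>3/K\}$ has at most $K$ members. It remains to show that

$$
\Pr\{T_\Gamma(y_n)>\lambda\}\le C\varepsilon_0^k\,w_\Gamma\qquad\text{for }\Gamma\notin\mathcal F_0. \tag{2}
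$$

Fix such a $\Gamma$ and write $w=w_\Gamma$. Let $\mathcal A$ be the set of lists of length $n$ with $T_\Gamma>\lambda$. Let $\mathcal B$ be the set of lists of length $n-1$ with $T_\Gamma>0$. If $t_d>1$, the sum of the values of $d$ exceeds each single value. Hence deleting any row from a list in $\mathcal A$ gives a list in $\mathcal B$.

In particular, $\Pr(\mathcal A)\le\Pr(\mathcal B)\le w$, and we may assume that $w>0$. Note that $\log(1/w)\ge L-\log3\ge L/2$.

*Case 1: $\varepsilon_0n<1$.* The Loomis–Whitney inequality for product measures (Finner 1992) gives $\Pr(\mathcal A)^{n-1}\le\Pr(\mathcal B)^n$. Therefore

$$
\Pr(\mathcal A)\le w\cdot w^{1/(n-1)}\le w\,e^{-\varepsilon_0L/2}\le wL^{-k}\le w\varepsilon_0^k .
$$

*Case 2: $\varepsilon_0n\ge1$.* Now $N-n\le\min(n,2\varepsilon_0n)$, and $\varepsilon=1-n/N$ satisfies $\varepsilon\ge\varepsilon_0/2\ge1/L$. With $\delta=L^{-2k}$,

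$$
\frac{C_0}{\varepsilon}\log^2\frac1{\varepsilon\delta}\le\frac{2C_0(2k+1)^2(\log L)^2}{\varepsilon_0}=\frac{2L}5<\log\frac1w .
$$

Let $h(y_N)$ be the proportion of the sublists of $y_N$ of length $n$ that belong to $\mathcal A$. Lemma 2 gives $Eh^2\le\delta w$. By exchangeability and the Cauchy–Schwarz inequality,

$$
\Pr\{y_n\in\mathcal A,\ y_N\in G(\Gamma)\}=E\big[h(y_N)\mathbf 1\{y_N\in G(\Gamma)\}\big]\le(\delta w\cdot w)^{1/2}=L^{-k}w .
$$

Lemma 1(b) gives $\Pr\{y_n\in\mathcal A,\ y_N\notin G(\Gamma)\}\le C\varepsilon_0^kw$. Adding the two bounds proves (2). □

**Proof of Theorem 2** If $|U|\le K$, take $V=U$. Otherwise, remove strata from $U$ one at a time, and let $U_M$ denote the remaining set when it has $M$ elements.

For $M>K$, the claims $\{d_{aj}:j\in U_M\setminus\{a\}\}$, $a\in U_M$, conflict pairwise. Apply Theorem 1 with $\lfloor M/2\rfloor$ in place of $K$. At least $M/2$ claims lie outside the exceptional subfamily, so some $a_M\in U_M$ satisfies

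$$
\Pr\big(t_{a_Mj}>\lambda\text{ for all }j\in U_M\setminus\{a_M\}\big)\le\frac{C(\log\log M)^{2k}}{M(\log M)^k}. \tag{3}
$$

Set $U_{M-1}=U_M\setminus\{a_M\}$, and let $V^+=U_K$.

Suppose that an accepted cut $A$ meets $U$ but misses $V^+$. For the smallest $M$ such that $A$ meets $U_M$, we have $A\cap U_M=\{a_M\}$. The event in (3) then occurs. Summing (3) over $M>K$ bounds the probability of such a cut by $C(\log\log K)^{2k}/(\log K)^{k-1}$, because $k\ge2$.

Apply the same construction to the rows $-X_l$. It gives a set $V^-$ and the same bound for accepted cuts whose complement meets $U$ but misses $V^-$. Outside these two events, every accepted cut that splits $U$ also splits $V=V^+\cup V^-$. □

### A.3 Proof of Theorem 3 and Corollary 1

The following consequence of (A) is used twice. Take $P_n\in\mathcal P$ and a bounded number of pairs $(i,j)$, which may depend on $n$. Pass to a subsequence along which the number of pairs is constant, the correlations of the differences converge, and

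$$
\sqrt n(\mu_i-\mu_j)/\sigma_{ij}\to\tau_{ij}\in[-\infty,\infty].
$$

Lyapunov's central limit theorem and the weak law for the sample variances give the joint convergence in distribution

$$
(t_{ij})\longrightarrow(Z_{ij}+\tau_{ij}). \tag{4}
$$

Here $(Z_{ij})$ is centered Gaussian with unit variances and the limiting correlations. No coordinate of the limit has an atom at $\lambda$.

**Proof of (i)** Take any sequence $(P_n,r_n)$ and fix $K$. Apply Theorem 1 with $k=1$ to the false cuts of size $r_n$. Let $A_1,\dots,A_J$, with $J\le K$, be the exceptional cuts.

For $u<v$, choose $i\in A_u\setminus A_v$ and $j\in A_v\setminus A_u$. Assign the pair $(i,j)$ to $A_u$ and the pair $(j,i)$ to $A_v$. Since $A_u$ is false, we can also assign to it a pair $(i,j)$ with $i\in A_u$, $j\notin A_u$ and $\mu_i\le\mu_j$. If $A_u$ is accepted, then $t_{ij}>\lambda$ for all its assigned pairs.

Apply (4) to these pairs. Let $S_u$ be the minimum of the limiting statistics assigned to $A_u$. The events $\{S_u>0\}$ are disjoint, and each has probability at most $1/2$. By Lemma 3(a),

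$$
\sum_u\Pr(S_u>\lambda)\le\alpha(\lambda)\sum_u\Pr(S_u>0)\le\alpha(\lambda).
$$

The upper limit in (i) is therefore at most $\alpha(\lambda)+C(\log\log K)^2/\log K$. Let $K\to\infty$. Two independent standard normal strata give the matching lower bound.

**Proof of (ii)** Take any sequence $(P_n,U_n)$, fix $K$, and let $V_n$ be given by Theorem 2 with $k=2$. An accepted cut that splits $V_n$ restricts to a cut of $V_n$ of depth greater than $\lambda$.

Apply (4) to all pairs in $V_n$, for which $\tau_{ij}=0$. The standardized differences of centered Gaussian vectors with the same covariances have the same limit. Hence the limiting probability of such a cut of $V_n$ is at most $\Psi(\lambda)$. Let $K\to\infty$.

Gaussian rows of any fixed dimension with nondegenerate differences belong to $\mathcal P$. They give the matching lower bound.

**Proof of (iii)** By (ii), the probability that some true cluster is split is at most $c\Psi(\lambda)+o(1)$. Choose one representative from each cluster. A false cut that splits no cluster restricts to a false cut of the representatives. That cut has one of at most $c-1$ sizes, and (i) applies to each size. □

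**Proof of Corollary 1** The FWER decreases in $\lambda$, and the bound in Theorem 3(iii) tends to zero with increasing $\lambda$, by (1). Thus $\mathrm{FWER}\to0$. All true cuts are accepted exactly when $t_{ij}>\lambda_n$ for all pairs with $\mu_i>\mu_j$. This proves the first assertion.

Under the additional assumptions, use Bernstein's inequality and a union bound over fewer than $m^2$ pairs. With probability tending to one, every sample mean difference lies within $(2+\eta/2)\sigma_{ij}\sqrt{(\log m)/n}$ of its expectation, and every sample standard deviation is at most $2\sigma_{ij}$. On this event, $t_{ij}\ge\{\eta/4+o(1)\}\sqrt{\log m}>\lambda_n$ whenever $\mu_i>\mu_j$. □

### A.4 Proof of Theorem 4

The construction uses the familiar fact that one dominant observation drives a self-normalized sum to $\pm1$ (Logan et al. 1973). Choose $\zeta>0$ with $q(1/2+\zeta)<1+\beta$, and let

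$$
X_{li}=R_{li}+I_{li}\,n^{1/2+\zeta W_{li}} .
$$

All the variables on the right are independent. The $R_{li}$ are symmetric signs, the $I_{li}$ are Bernoulli with mean $b/(nm)$, and the $W_{li}$ are uniform on $(1/2,1)$.

The $q$-th moment of the second term tends to zero. The standardized $q$-th moment of a pairwise difference therefore tends to $2^{q/2-1}$, which is less than $E|Z|^q$. So (A) holds for large $n$.

Call the nonzero second terms outliers. Their number converges in distribution to a Poisson variable with mean $b$. Condition on there being at least one, and let $B$ be the largest, located in row $l_0$ and stratum $a$.

The $W_{li}$ are continuous and the number of outliers is tight, so the remaining outliers sum to $o_p(B)$. Also $\max_i|\sum_lR_{li}|=O_p(\sqrt{n\log n})=o_p(B)$. Hence there is a positive $H=o_p(B)$ such that, for all $j\ne a$,

$$
|d_{aj}(X_{l_0})-B|\le H,\qquad\Big|\sum_{l\ne l_0}d_{aj}(X_l)\Big|\le H,\qquad\sum_{l\ne l_0}d_{aj}(X_l)^2\le H^2 .
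$$

It follows that $t_{aj}\to1$ in probability, uniformly in $j$.

By the arithmetic–geometric mean inequality, $e_{aj}^2\ge2\sum_l\log\{1+\theta d_{aj}(X_l)\}$ for any $\theta$ that makes all the arguments positive. Take $\theta=1/(2H)$ and use $\log(1+x)\ge x-x^2$ for $|x|\le1/2$. This gives

$$
\min_{j\ne a}e_{aj}^2\ge2\log\Big(1+\frac{B-H}{2H}\Big)-\frac32\longrightarrow\infty
$$

in probability, and the signs are positive. All the means are equal and $b$ is arbitrary, so the last two assertions follow. □

### A.5 Technical lemmas

**Lemma 1** *Let $\lambda>\sqrt k$.*

(a) *If $\Gamma$ and $\Gamma'$ conflict, then $G(\Gamma)\cap G(\Gamma')=\emptyset$.*

(b) *For every claim $\Gamma$ and every $N>n$,*

$$
\Pr\{T_\Gamma(y_n)>\lambda,\ y_N\notin G(\Gamma)\}\le C\Big(\frac{N-n}{n}\Big)^k\frac1{N-n}\sum_{s=n+1}^N\Pr\{y_s\in G(\Gamma)\}.
$$

**Proof** (a) Suppose that $y$ lies in both sets. Then there are a function $d$ and sets $I,I'$ of at most $k$ rows such that $t_d>\sqrt k$ after deleting $I$, and $t_d<-\sqrt k$ after deleting $I'$. By the Cauchy–Schwarz inequality, deleting at most $k$ further rows changes a sum by at most $\sqrt k$ times its root sum of squares. The sum of $d$ outside $I\cup I'$ is therefore both positive and negative, which is impossible.

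(b) Write $G_\nu=G_\nu(\Gamma)$. For $\nu<k$, choose a nondecreasing $C^2$ function $\varphi_\nu$ that equals 0 on $(-\infty,\lambda_{\nu+1}]$ and 1 on $[\lambda_\nu,\infty)$.

*Step 1: for every $d$ and every list, $\mathcal L(\varphi_\nu\circ t_d)\le C$.*

Let $v_l$ be the values of $d$. There is nothing to prove if they all vanish, so normalize them to have $\sum v_l^2=1$. Then $t=\sum v_l$. At most three indices have $|v_l|>1/2$, and they contribute at most 3.

Call the other indices small. Deleting a small index gives the statistic $t_l=(t-v_l)/\sqrt{1-v_l^2}$. If $t\ge\lambda$, these terms contribute nothing positive. If $t\le-1/2$, then $t_l\le0$ and they vanish.

In the remaining case $|t|\le\lambda$, and

$$
|t_l-t+v_l|\le Cv_l^2,\qquad\Big|\sum_{l\text{ small}}v_l\Big|\le\lambda+3 .
$$

Thus $|\sum(t_l-t)|$ and $\sum(t_l-t)^2$, taken over the small indices, are at most $C$. Taylor's formula completes the step.

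*Step 2: trimming.*

Let $t_d^{a,b}$ be the statistic after the $a$ smallest and $b$ largest values of $d$ are removed. It is zero if nothing remains. Deleting an untrimmed row commutes with trimming, and there are at most $a+b$ trimmed rows. Step 1 therefore gives

$$
\mathcal L(\varphi_\nu\circ t_d^{a,b})\le C\qquad\text{for }a+b\le k. \tag{5}
$$

For $x>0$, the inequality $t_d>x$ holds if and only if $\sum_l(2\theta v_l-\theta^2v_l^2)>x^2$ for some $\theta>0$. The summand is concave in $v_l$, so its smallest values occur at the two ends of the ordered list. Consequently, if deleting at most $\nu$ rows gives $t_d>x$, then $t_d^{a,b}>x$ for some $a+b\le\nu$.

*Step 3: a chain of test functions.*

Put $f_k=\mathbf 1_{G_k}$ and, for $\nu<k$,

$$
f_\nu(y)=\min\Big\{1,\ \min_{d\in\Gamma}\sum_{a+b\le\nu}\varphi_\nu\big(t_d^{a,b}(y)\big)\Big\}.
$$

By Step 2, $\mathbf 1_{G_\nu}\le f_\nu\le\mathbf 1_{G_{\nu+1}}$.

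If $f_\nu(y)=1$, then $\mathcal Lf_\nu(y)\le0$. Otherwise, take a function $d$ that attains the minimum at $y$. Its sum bounds $f_\nu$ from above everywhere and equals $f_\nu$ at $y$. Hence (5) gives $\mathcal Lf_\nu(y)\le C$, whatever the size of $\Gamma$.

Moreover, if $f_\nu(y\setminus l)>0$ for some $l$, then $y\in G_{\nu+1}$. So $\mathcal Lf_\nu\le0$ outside $G_{\nu+1}$, and

$$
\mathcal Lf_\nu\le C\,\mathbf 1_{G_{\nu+1}}\le Cf_{\nu+1}. \tag{6}
$$

*Step 4: iteration.*

For $n\le s\le N$, let $M_\nu(s)=E[f_\nu(y_s)\mathbf 1\{y_N\notin G_k\}]$. Then $M_\nu(N)=0$. The indicator is symmetric in all $N$ rows. For $\nu<k$ and $s>n$, exchangeability and (6) therefore give

$$
M_\nu(s-1)-M_\nu(s)=\frac1sE\big[\mathcal Lf_\nu(y_s)\mathbf 1\{y_N\notin G_k\}\big]\le\frac CnM_{\nu+1}(s).
$$

Summing over $s$ yields

$$
\max_sM_{k-1}(s)\le\frac Cn\sum_{s=n+1}^N\Pr(y_s\in G_k),\qquad\max_sM_\nu(s)\le\frac{C(N-n)}n\max_sM_{\nu+1}(s).
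$$

The probability in (b) is at most $M_0(n)$. Apply the second inequality $k-1$ times and then the first. □

The next lemma is in the spirit of small-set expansion (Kahn et al. 1988; Keevash et al. 2024), and its proof uses the standard entropy method. It needs only control of the lists obtained by deleting one row.

**Lemma 2** *There is an absolute constant $C_0\ge1$ with the following property. Let $2\le n<N$, $\varepsilon=1-n/N$ and $0<\delta\le1/e$. Let $\mathcal A$ and $\mathcal B$ be measurable, permutation-invariant sets of lists of lengths $n$ and $n-1$. Suppose that deleting any row from a list in $\mathcal A$ gives a list in $\mathcal B$, and that $\Pr(\mathcal B)\le w$, where $0<w\le1$. Let $h(y_N)$ be the proportion of sublists of length $n$ that lie in $\mathcal A$. If $Eh^2>\delta w$, then*

$$
\log\frac1w\le\frac{C_0}{\varepsilon}\log^2\frac1{\varepsilon\delta}.
$$

**Proof** Put $\Lambda=\log(1/w)$ and $H=Eh^2$. We may assume that $\Lambda\ge2\log(9/\delta)$, since otherwise the conclusion is immediate. In particular, $\Lambda>6$.

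Let $g(y_N)$ be the proportion of sublists of length $n-1$ that lie in $\mathcal B$. Then $Eh\le Eg\le w$.

*Step 1: if $y$ and $y'$ differ only in row $l$, then*

$$
g(y')\ge\varepsilon h(y). \tag{7}
$$

Choose a uniform $n$-subset of $\{1,\dots,N\}$. Remove $l$ if it is present, and otherwise remove a uniformly chosen element. The result is uniform among the $(n-1)$-subsets that avoid $l$. It indexes a list in $\mathcal B$ whenever the original subset indexes a sublist of $y$ in $\mathcal A$. The subsets avoiding $l$ form a proportion $(N-n+1)/N\ge\varepsilon$ of all $(n-1)$-subsets. This proves (7).

*Step 2: energy bounds.*

Let $y^{(l)}$ be $y_N$ with row $l$ replaced by an independent copy, and define

$$
\mathcal E(f)=\sum_{l=1}^NE\{f(y_N)-f(y^{(l)})\}_+^2=\sum_{j\ge0}j\,\|f_{[j]}\|_2^2 .
$$

Here $f_{[j]}$ is the component of order $j$ in the Hoeffding decomposition (Hoeffding 1948; Efron and Stein 1981). The function $h$ is the $U$-statistic with kernel $\mathbf 1_{\mathcal A}$, so

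$$
\|h_{[j]}\|_2^2=\frac{\binom nj}{\binom Nj}\,\|(\mathbf 1_{\mathcal A})_{[j]}\|_2^2\le e^{-\varepsilon j}\,\|(\mathbf 1_{\mathcal A})_{[j]}\|_2^2 .
$$

The same inequality holds for $g$ and $\mathbf 1_{\mathcal B}$.

Put $D=\varepsilon^{-1}\log(1/\delta)$. For every $j$ we have $je^{-\varepsilon j}\le1/\varepsilon$, and for $j>D$ we have $je^{-\varepsilon j}\le D\delta$. Hence

$$
\mathcal E(g)\le w/\varepsilon,\qquad\mathcal E(h)\le DH+D\delta w\le2DH. \tag{8}
$$

*Step 3: a lower bound on entropy.*

Let $\theta=\sqrt{\varepsilon\delta}/8$ and $u=h+\theta g+w$. Then $w\le u\le3$, $Eu\le3w$ and $Eu^2\ge H>\delta w$. Write $\operatorname{Ent}(f)=Ef\log f-Ef\log Ef$. Jensen's inequality, under the law with density $u^2/Eu^2$, gives

$$
\operatorname{Ent}(u^2)\ge Eu^2\,\log\frac{Eu^2}{(Eu)^2}\ge H\log\frac{\delta}{9w}\ge\frac{H\Lambda}2. \tag{9}
$$

*Step 4: an upper bound on entropy.*

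Let a prime denote evaluation at $y^{(l)}$. Entropy is subadditive over independent coordinates (Boucheron et al. 2013, Chap. 4), and $\operatorname{Ent}(f)\le\operatorname{Cov}(f,\log f)$ by Jensen's inequality. Therefore

$$
\operatorname{Ent}(u^2)\le\sum_lE\Big[(u^2-u'^2)_+\log\frac{u^2}{u'^2}\Big]\le2\sum_lE\Big[(u-u')_+^2\Big(2+\log\frac u{u'}\Big)\Big].
$$

The second inequality uses $u'\log(u/u')\le u-u'$.

Put $R=4/(\theta\varepsilon)$. The terms with $u\le Ru'$ contribute at most $2(2+\log R)\mathcal E(u)$.

Suppose instead that $u>Ru'$. By (7), $h\le g'/\varepsilon\le u'/(\theta\varepsilon)<u/4$. Also $w+\theta g'\le u'<u/4$. It follows that

$$
\theta(g-g')=u-h-w-\theta g'>u/2,
$$

and so $(u-u')^2\le4\theta^2(g-g')_+^2$. In addition, $2+\log(u/u')\le2+\log3+\Lambda\le2\Lambda$. Combining the two cases gives

$$
\operatorname{Ent}(u^2)\le2(2+\log R)\,\mathcal E(u)+16\Lambda\theta^2\mathcal E(g). \tag{10}
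$$

By (8), $\theta^2\mathcal E(g)\le H/64$ and $\mathcal E(u)\le2\mathcal E(h)+2\theta^2\mathcal E(g)\le(4D+1)H$. Comparing (9) with (10) now yields

$$
\Lambda\le8(2+\log R)(4D+1).
$$

Since $R=32\,\varepsilon^{-3/2}\delta^{-1/2}$ and $D=\varepsilon^{-1}\log(1/\delta)$, the lemma follows. □

**Lemma 3** *Let $\lambda>0$.*

(a) *Let $S$ be the minimum of finitely many jointly Gaussian variables with unit variances and means in $[-\infty,\infty]$. If $\Pr(S>0)\le\bar\Phi(z)$, then $\Pr(S>\lambda)\le\bar\Phi(z+\lambda)$. If $\Pr(S>0)\le1/2$, then $\Pr(S>\lambda)\le\alpha(\lambda)\Pr(S>0)$.*

(b) *The bounds in (1) hold.*

**Proof** (a) A mean of $-\infty$ makes the assertions trivial, and variables with mean $+\infty$ can be dropped. Then $S$ is a 1-Lipschitz function of a standard Gaussian vector. The Gaussian isoperimetric inequality (Borell 1975) states that the $\lambda$-neighborhood of a set of measure $\bar\Phi(x)$ has measure at least $\bar\Phi(x-\lambda)$.

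The $\lambda$-neighborhood of $\{S>\lambda\}$ lies in $\{S>0\}$, which gives the first assertion. The second follows because $\bar\Phi(z+\lambda)/\bar\Phi(z)$ decreases in $z$.

(b) The lower bound is the case $m=2$. For the upper bound, remove coordinates as in the proof of Theorem 2. When $M\ge2$ coordinates remain, remove one whose probability of being the largest is at most $1/M$. By (a), it exceeds all the others by more than $\lambda$ standard deviations with probability at most $\bar\Phi(\lambda+z_M)$, where $\bar\Phi(z_M)=1/M$.

These events cover all cuts of depth greater than $\lambda$ that miss the last remaining coordinate. Replacing $Y$ by $-Y$ covers the cuts that contain it. Thus, with $\phi$ the standard normal density,

$$
\Psi(\lambda)\le2\sum_{M\ge2}\bar\Phi(\lambda+z_M)\le2\bar\Phi(\lambda)+2\int_0^\infty\bar\Phi(\lambda+z)\frac{\phi(z)}{\bar\Phi(z)^2}\,dz .
$$

For $z\ge0$ we have $\bar\Phi(\lambda+z)\le\bar\Phi(\lambda)e^{-\lambda z-z^2/2}$ and $\phi(z)/\bar\Phi(z)\le z+\sqrt{2/\pi}$. The integral is therefore at most

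$$
\bar\Phi(\lambda)\sqrt{2\pi}\int_0^\infty\big(z+\sqrt{2/\pi}\big)^2e^{-\lambda z}\,dz\le\bar\Phi(\lambda)\Big(\frac{1.6}\lambda+\frac4{\lambda^2}+\frac{5.1}{\lambda^3}\Big).\qquad\square
$$
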